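# The number of values needed for arbitrary patterns of set independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix two variables $x,z$ and $n$ further variables. Prescribe, for each set $Y$ of the latter, whether the set independence $\langle x\mid Y\mid z\rangle$ is to hold. We ask how many values a function set needs in order to meet any such prescription, when all variables, including $x$ and $z$, use the same value set. No fixed finite number suffices for all $n$. The least sufficient number is the inverse of the hyper-Ackermann function $F_{\omega^\omega}$ at $n$, up to an additive constant.

If only sets $Y$ of size at least $m$ are prescribed, the largest $n$ for which all prescriptions can be met is linear in $m$ for two values and Ackermannian for three. For each fixed $q\ge3$ it lies at level $\omega^{q-2}$ of the fast-growing hierarchy. For probabilistic independence, two values always suffice.

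## 1 Introduction

### 1.1 Independence with a varying center

Let $\Sigma$ be a set of functions from a set $I$ of variables to a set $K$ of values. For pairwise disjoint $X,Y,Z\subseteq I$, Gabbay and Schlechta [GS11] write $\langle X\mid Y\mid Z\rangle$ if any $f,g\in\Sigma$ which agree on the *center* $Y$ can be combined: some $h\in\Sigma$ agrees with $f$ on $X\cup Y$ and with $g$ on $Y\cup Z$. They call this *set independence*, and show that it has no finite characterization.

We start from two ingredients of their work. In Section 3.3, they observe that enlarging the center can change validity in any way. They illustrate this with a two-valued function set in which $\langle x\mid Y\mid z\rangle$ fails, holds, and fails again as $Y$ grows. In Section 3.5.2, they compose function sets in layers, which collects the failures of all layers but multiplies their numbers of values.

With layers, one can prescribe $\langle x\mid Y\mid z\rangle$ for all subsets $Y$ of $n$ variables at once, using $2^{n+1}$ values (see Remark 3.2). We determine how far this number can be reduced.

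Set independence is known in database theory as embedded multivalued dependency [Fag77]. Non-finite axiomatizability was shown there by Parker and Parsaye-Ghomi [PP80] and by Sagiv and Walecka [SW82]. Herrmann [Her95] proved that finite implication is undecidable, so the number of values in finite counterexamples to rules has no computable bound. Makowski [Mak24] studies the complexity of probabilistic implication with bounded numbers of values.

Those results concern rules in which the outer sets vary. With both outer variables fixed and $K$ unrestricted, there are no non-trivial rules at all. The restrictions found here come from the number of values alone. We know of no earlier work on their size.

### 1.2 Overview

Throughout, $V=\{1,\dots,n\}$, $I=V\cup\{x,z\}$, and $\Sigma\subseteq K^I$ with $|K|=q\ge2$.

A *pattern* is a family $\mathcal Y$ of subsets of $V$. We say that $\Sigma$ *realizes $\mathcal Y$ from level $m$ on* if
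$$\langle x\mid Y\mid z\rangle\iff Y\in\mathcal Y\qquad\text{for all }Y\subseteq V\text{ with }|Y|\ge m.$$
For $m=0$ we just say that $\Sigma$ realizes $\mathcal Y$. The *parity pattern* consists of the sets of even size.

Let $N_q(m)$ be the supremum of those $n$ for which every pattern can be realized from level $m$ on with $q$ values. Define $E_q(m)$ in the same way for the parity pattern alone. Thus $N_q(m)\le E_q(m)$. Both properties of $n$ pass to smaller $n$, by restricting the functions.

The fast-growing functions $F_\beta$ are recalled in Section 1.3. The function $F_\omega$ is a version of Ackermann's function, and $F^r$ denotes the $r$-th iterate of $F$.

**Theorem 1.1.** There is an absolute constant $d$ such that the following hold.

1. For all $m$,
$$m\le N_2(m)\le E_2(m)<100(m+6).$$
2. Let $q\ge3$ and $F=F_{\omega^{q-2}}$. For all $k\ge3q$ and all $m$,
$$N_q\big(2(k+2)^{q-1}\big)\ge F(k),\qquad N_q(m)\le E_q(m)<F^{q^2+2}(m+2q^2+d).$$
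3. For all sufficiently large $q$,
$$F_{\omega^\omega}(q-5)\le N_q(0)<F_{\omega^\omega}(q-2).$$

Let $\iota(n)$ be the least $k$ with $F_{\omega^\omega}(k)\ge n$. By (3), for large $n$, the least number of values sufficient for all patterns lies between $\iota(n)+2$ and $\iota(n)+5$. Already with four values, the first unrealizable pattern needs an enormous number of variables (Corollary 3.8).

After some examples, we treat probabilistic independence for comparison (Section 2). Section 3 contains the constructions. Section 4 shows their limits for two values, and Section 5 for more values.

### 1.3 Basic definitions

**Definition 1.2.** For $\xi,\zeta\in K$, the *class* of $(\xi,\zeta)$ is
$$\Sigma_{\xi\zeta}:=\{\sigma\upharpoonright V:\ \sigma\in\Sigma,\ \sigma(x)=\xi,\ \sigma(z)=\zeta\}.$$
A *fragment* on $Y\subseteq V$ is a function $\pi:Y\to K$. It *occurs in* a set $S\subseteq K^V$ if some element of $S$ extends it. Put
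$$R(\pi):=\{(\xi,\zeta):\ \pi\text{ occurs in }\Sigma_{\xi\zeta}\}.$$

We specify $\Sigma$ by its classes. Extending $\pi$ can only shrink $R(\pi)$. By the definition of set independence, $\langle x\mid Y\mid z\rangle$ holds iff $R(\pi)$ is a rectangle, i.e. a possibly empty Cartesian product, for every fragment $\pi$ on $Y$.

We write $u\sqsubseteq w$ if the word $u$ is a *subword* of $w$, i.e. results from $w$ by deleting letters. A fragment is read as a word by listing its values in the order of $V$.

**Definition 1.3.** For ordinals below $\varepsilon_0$ in Cantor normal form, we use the fundamental sequences
$$(\gamma+\omega^{\delta+1})(k)=\gamma+\omega^\delta\cdot(k+1),\qquad(\gamma+\omega^\lambda)(k)=\gamma+\omega^{\lambda(k)},$$
where $\lambda$ is a limit. The Hardy functions are given by
$$H^0(k)=k,\qquad H^{\alpha+1}(k)=H^\alpha(k+1),\qquad H^\lambda(k)=H^{\lambda(k)}(k).$$
Set $F_\beta:=H^{\omega^\beta}$. The *norm* $\|\alpha\|$ is the largest coefficient in the normal form of $\alpha$, including, hereditarily, those in its exponents.

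Thus $F_0(k)=k+1$, $F_{\beta+1}(k)=F_\beta^{k+1}(k)$, and $F_{\omega^\omega}(k)=F_{\omega^{k+1}}(k)$. We use four standard facts. For (H1) and (H3), see [Sch14, Section 3.2 and Theorem 3.3], which builds on [BCW94].

- **(H1)** $H^\alpha$ is monotone and $H^\alpha(k)\ge k$. If $\alpha\le\alpha'$ and $\|\alpha\|\le k$, then $H^\alpha(k)\le H^{\alpha'}(k)$.
- **(H2)** $H^{\alpha+\alpha'}=H^\alpha\circ H^{\alpha'}$ if no exponent of $\alpha'$ exceeds an exponent of $\alpha$.
- **(H3)** If $\|\alpha\|\le k$, there is a sequence $\alpha_0>\alpha_1>\cdots$ of $H^\alpha(k)-k$ ordinals below $\alpha$ with $\|\alpha_i\|\le k+i$.
- **(H4)** Every unary primitive recursive function is bounded on $k\ge1$ by $F_d$, for all sufficiently large finite $d$.

### 1.4 Some simple examples

Along a single chain of non-empty centers, the observation of [GS11] holds in full with two values.

**Example 1.4.** We prescribe validity for the centers $\{1,\dots,j\}$, $1\le j\le n$. Put the constant function $0$ into all four classes. For each $j$ at which independence is to fail, add two functions which begin with $0^{j-1}1$ on $V$. One has value $0$ at all other variables, including $x$ and $z$. The other has value $1$ there.

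Let $\pi$ be a fragment on $\{1,\dots,j\}$. If $\pi$ is constantly $0$, then $R(\pi)=\{0,1\}^2$. If its first $1$ comes before $j$, then $|R(\pi)|\le1$. If its first $1$ is at $j$, then $R(\pi)=\{00,11\}$ when $j$ is to fail, and $R(\pi)=\emptyset$ otherwise.

**Example 1.5.** A subset of $\{0,1\}^2$ is not a rectangle iff it is a proper subset and contains one of the *diagonals* $\{00,11\}$ and $\{01,10\}$.

Suppose $q=2$ and $\langle x\mid\emptyset\mid z\rangle$ fails. Then every $R(\pi)$ is a proper subset of $\{0,1\}^2$, so failure passes from a center to its subsets. In particular, we cannot have validity for $\{1\}$ and failure for $\{1,2\}$. Hence $N_2(0)\le1$.

This obstacle disappears if we ignore the empty center. The parameter $m$ lets us disregard such effects of small centers.

## 2 Probabilistic independence needs only two values

For a probability measure $P$, independence of $x$ and $z$ given $Y$ means that $P(\xi,\pi,\zeta)P(\pi)=P(\xi,\pi)P(\pi,\zeta)$ for all values $\xi,\zeta$ and all fragments $\pi$ on $Y$. The following elementary fact serves only for comparison.

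**Fact 2.1.** For every pattern $\mathcal Y$, there is a strictly positive measure on two-valued variables in which $x$ and $z$ are independent given $Y$ iff $Y\in\mathcal Y$.

**Proof.** Call the values of $x$ and $z$ $\pm1$, and identify elements of $\{0,1\}^V$ with sets $S\subseteq V$. By downward induction on $Y$, choose a real function $f$ such that $\sum_{S\supseteq Y}f(S)$ is $0$ for $Y\in\mathcal Y$ and $1$ otherwise. Let $g(V)=1$, and $g(S)=0$ for $S\ne V$. For small $\epsilon>0$,
$$P(\xi,S,\zeta):=2^{-n-2}\big(1+\epsilon\xi f(S)+\epsilon\zeta g(S)\big)$$
is a strictly positive probability measure.

Let $\bar f(\pi)$ and $\bar g(\pi)$ be the averages of $f$ and $g$ over all extensions of a fragment $\pi$ on $Y$. Then
$$P(\xi,\pi)P(\pi,\zeta)-P(\xi,\pi,\zeta)P(\pi)=2^{-2|Y|-2}\epsilon^2\xi\zeta\,\bar f(\pi)\bar g(\pi).$$
Now $\bar g(\pi)\neq0$ iff $\pi$ is constantly $1$. For this fragment, $\bar f(\pi)=0$ iff $Y\in\mathcal Y$. $\Box$

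## 3 Construction of patterns

In this section $K=\Gamma\cup\{\#\}$, where $\Gamma\ne\emptyset$ is an alphabet and $\#\notin\Gamma$ is a blank. We write $\pi^\#$ for the extension of $\pi$ to $V$ by blanks. The values used for $x$ and $z$ are renamed $0,1$ and, when needed, $2$. Classes not mentioned are empty.

### 3.1 One witness for each failure

**Fact 3.1.** Let $\mathcal B$ be a family of subsets of $V$. Suppose there are fragments $\pi_Y:Y\to\Gamma$, $Y\in\mathcal B$, none of which extends another. Then there is $\Sigma\subseteq K^I$ in which $\langle x\mid Y\mid z\rangle$ fails exactly for $Y\in\mathcal B$.

**Proof.** Set
$$A:=\{\pi_Y^\#:Y\in\mathcal B\},\qquad B:=\Gamma^V,\qquad C:=\{f\in K^V:f\text{ extends no }\pi_Y\},$$
and take the following classes.

| | $z=0$ | $z=1$ |
|---|---|---|
| $x=0$ | $K^V$ | $B\cup C$ |
| $x=1$ | $A\cup C$ | $C$ |

We show that $R(\pi)$ is not a rectangle iff $\pi$ is one of the $\pi_Y$.

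Case 1: $\pi$ extends no $\pi_Y$. The $\pi_Y$ contain no blanks, so $\pi^\#\in C$ and $R(\pi)=\{0,1\}^2$.

Case 2: $\pi$ extends some $\pi_Y$. Then $00\in R(\pi)$ and $11\notin R(\pi)$. So $R(\pi)$ is not a rectangle iff $\pi$ occurs in both $A$ and $B$. This means that $\pi\subseteq\pi_{Y'}$ for some $Y'\in\mathcal B$. As $\pi_Y\subseteq\pi$, by hypothesis this happens iff $\pi=\pi_Y$. $\Box$

**Remark 3.2.** If all sets in $\mathcal B$ have the same size, we can take $|\Gamma|=1$, so two values suffice. Composing one such layer for each size, as in [GS11], realizes any pattern with $2^{n+1}$ values.

### 3.2 Ladders

To treat all sizes in one layer, we choose the witnesses by the order of $V$.

**Definition 3.3.** A *ladder from $m$ to $n$* is a sequence of words $w_m,\dots,w_n$ with $|w_j|=j$, none of which is a subword of another.

**Corollary 3.4.** If there is a ladder from $m$ to $n$ over $p$ letters, then $N_{p+1}(m)\ge n$.

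**Proof.** For $|Y|\ge m$, let $\pi_Y$ be the fragment on $Y$ which reads $w_{|Y|}$. If $\pi_Y\subseteq\pi_{Y'}$, then $Y\subseteq Y'$ and $w_{|Y|}\sqsubseteq w_{|Y'|}$, so $Y=Y'$. Apply Fact 3.1 to the centers of size at least $m$ which are to fail. $\Box$

Long sequences of this kind are known from the study of Higman's lemma [Hig52]; see Friedman [Fri01] and Schmitz and Schnoebelen [SS11]. We need a word of every length, with no additional letter, so we include a proof. It uses the usual coding of ordinals by words, which underlies [JP77].

**Fact 3.5.** For $p\ge2$ and $k\ge3p$, there is a ladder over $p$ letters from $2(k+2)^p$ to some $n\ge F_{\omega^{p-1}}(k)$.

**Proof.** (1) We code ordinals $\alpha<\omega^{\omega^{p-1}}$ by words $e_p(\alpha)$ over $\{1,\dots,p\}$. Let $e_1(j):=1^j$. For $p\ge2$, expand $\alpha$ in base $\Omega:=\omega^{\omega^{p-2}}$ as
$$\alpha=\Omega^{r-1}\gamma_{r-1}+\dots+\Omega\gamma_1+\gamma_0,$$
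with digits $\gamma_i<\Omega$ and $\gamma_{r-1}\neq0$. For $\alpha=0$ take $r=0$. Put
$$e_p(\alpha):=e_{p-1}(\gamma_{r-1})\,p\,\cdots\,e_{p-1}(\gamma_0)\,p.$$

By induction on $p$, $e_p(\alpha)\sqsubseteq e_p(\alpha')$ implies $\alpha\le\alpha'$. Indeed, counting the letter $p$ shows that $\alpha$ has at most as many digits as $\alpha'$. If it has fewer, then $\alpha<\alpha'$. If it has equally many, the embedding goes digit by digit.

If $\|\alpha\|\le s$, then $r\le s+1$ and all digits have norm at most $s$. By induction again, $|e_p(\alpha)|+1\le(s+2)^p$.

(2) Let $l:=F_{\omega^{p-1}}(k)-k$. By (H3), there are $\alpha_0>\dots>\alpha_{l-1}$ below $\omega^{\omega^{p-1}}$ with $\|\alpha_i\|\le k+i$. Put $v_i:=e_p(\alpha_i)$ and $m_i:=2(k+i+2)^p$. Then $v_i\not\sqsubseteq v_{i'}$ for $i<i'$. Moreover,
$$|v_i|+1\le m_i/2,\qquad m_{i+1}-m_i\le m_i/2,$$
the latter because $(1+1/(3p))^p<3/2$. For $i<l$ and $m_i\le j<m_{i+1}$, define
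$$w_j:=v_i\ 2\ 1^{m_{i+1}-j-1}\ 2\ 1^{s_j},$$
with $s_j$ chosen so that $|w_j|=j$. The two inequalities guarantee $s_j\ge0$.

(3) If $u\,2\,1^s\sqsubseteq u'\,2\,1^{s'}$, then $u\sqsubseteq u'$, since the displayed $2$ cannot be mapped beyond the last $2$ on the right.

Suppose $w_j\sqsubseteq w_{j'}$ with $j<j'$, and let $i\le i'$ be the corresponding indices. The observation gives
$$v_i\,2\,1^{m_{i+1}-j-1}\sqsubseteq v_{i'}\,2\,1^{m_{i'+1}-j'-1}.$$
If $i=i'$, the left side is longer than the right. If $i<i'$, a second application gives $v_i\sqsubseteq v_{i'}$. Both are impossible. So we have a ladder from $m_0$ to $m_l-1\ge k+l$. $\Box$

### 3.3 The smallest centers

Centers of size $0$ and $1$ can be handled by a third value for $x$ and $z$.

**Fact 3.6.** Suppose there is a ladder from $2$ to $n$ over $p\ge2$ letters, and a letter $a$ such that no word of the ladder is a power of $a$. Then $N_{p+1}(0)\ge n$.

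**Proof.** Let $\mathcal B$ be the family of centers which are to fail. For its members of size at least $2$, define $\pi_Y$ as in Corollary 3.4, and then $A,B,C$ as in Fact 3.1. Write $\mathbf a$ and $\mathbf e$ for the constant functions on $V$ with values $a$ and $\#$. Let $a_i$ be the fragment on $\{i\}$ with value $a$. Put
$$A':=\{\mathbf e\}\cup\{a_i^\#:\{i\}\in\mathcal B\},\qquad
C':=\begin{cases}\emptyset&\text{if }\emptyset\in\mathcal B,\\ \{\mathbf e\}&\text{otherwise,}\end{cases}\qquad
B':=\{\mathbf a\}\cup C'.$$
Then $C'\subseteq A'\cap B'$. Also $A'\cup B'\subseteq C$, as each $\pi_Y$ has at least two letters and is not a power of $a$. Take the following classes.

| | $z=0$ | $z=1$ | $z=2$ |
|---|---|---|---|
| $x=0$ | $K^V$ | $B\cup C$ | $B'$ |
| $x=1$ | $A\cup C$ | $C$ | $B'$ |
| $x=2$ | $A'$ | $A'$ | $C'$ |

Case 1: $\pi$ extends some $\pi_Y$. Then $\pi$ occurs in none of the five new classes. As before, $R(\pi)$ is not a rectangle iff $\pi=\pi_Y$.

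Case 2: $\pi$ extends no $\pi_Y$. Then $\{0,1\}^2\subseteq R(\pi)$. So $R(\pi)$ is not a rectangle iff $\pi$ occurs in $A'$ and $B'$, but not in $C'$. Such a $\pi$ is a restriction of $\mathbf a$. The fragments in question are therefore exactly the $a_i$ with $\{i\}\in\mathcal B$ and, if $\emptyset\in\mathcal B$, the empty fragment. $\Box$

**Corollary 3.7.** $N_q(0)\ge F_{\omega^\omega}(q-5)$ for all sufficiently large $q$.

**Proof.** Let $p:=q-3$ and $M:=2(3p+2)^p$. We build a ladder over $\{1,\dots,p,a,b\}$ in three parts.

1. For the lengths $2,\dots,p+1$, let $w_{i+1}$ be $a$ followed by $i$ copies of the letter $i$.
2. Apply Fact 3.5 to the letters $1,2$, with $k=\lfloor\sqrt{p/2}\rfloor-2$. For large $p$, this ladder starts at a length at most $p$, and reaches beyond $M$ by (H1) and (H4). Prefix its words of lengths $p+1,\dots,M-2$ with $b$.
3. From length $M$ on, use Fact 3.5 with the letters $1,\dots,p$ and $k=3p$.

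Each part is a ladder. Words of the first part contain $a$, which does not occur later. Words of the second part contain $b$, which does not occur in the third. So the whole sequence is a ladder, and it contains no power of $a$. Fact 3.6 gives
$$N_q(0)\ge F_{\omega^{p-1}}(3p)\ge F_{\omega^{p-1}}(p-2)=F_{\omega^\omega}(q-5).\qquad\Box$$

Friedman [Fri01] considers the greatest length $L$ of a sequence $s_1\dots s_L$ over three letters in which no block $s_i\dots s_{2i}$ is a subword of another such block. Using computations of Dougherty, he shows that $L>A_{7198}(158386)$, where $A_1(k)=2k$ and $A_{i+1}(k)=A_i^k(1)$.

**Corollary 3.8.** $N_4(0)>A_{7198}(158386)/6$.

**Proof.** The blocks form a ladder from $2$ to $h:=\lfloor L/2\rfloor+1$. If some letter has no power among them, Fact 3.6 gives $N_4(0)\ge h$.

Otherwise, each letter has exactly one power among them. Let $a^t$ be the longest of the three. Either $h=t$, or the last block contains each letter fewer than $t$ times. In both cases $h\le3(t-1)$. Apply Fact 3.6 to the blocks of length less than $t$. This gives $N_4(0)\ge t-1\ge h/3>L/6$. $\Box$

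## 4 With two values, the bound is linear

A set $S\subseteq\{0,1\}^V$ *shatters* $U\subseteq V$ if every fragment on $U$ occurs in $S$. We use the Sauer–Shelah lemma [Sau72, She72] in the following form. If $|U|=10k$, $k\ge1$, and $S$ shatters no $(k+1)$-subset of $U$, then the number of fragments on $U$ which occur in $S$ is at most
$$\sum_{i\le k}\binom{10k}{i}\le(10e)^k<28^k.$$

**Proposition 4.1.** $E_2(m)<100(m+6)$.

**Proof.** Let $\Sigma$ be two-valued and realize the parity pattern from level $m$ on. Call $Y$ *critical* if $|Y|$ is odd and at least $m$.

(1) For each critical $Y$, choose a fragment $\pi$ on $Y$ and a diagonal $\Delta$ with $\Delta\subseteq R(\pi)\ne\{0,1\}^2$ (see Example 1.5). Call $\Delta$ the *type* of $Y$.

Let $f$ and $g$ be any extensions of $\pi$ in the two classes of $\Delta$, respectively. Suppose they agree at some $i\in V\setminus Y$. Their common fragment $\pi'$ on $Y\cup\{i\}$ satisfies $\Delta\subseteq R(\pi')\subseteq R(\pi)$. So independence fails for a center of even size greater than $m$, a contradiction.

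Thus $f$ and $g$ differ everywhere outside $Y$. With two values, each determines the other, so both are unique. We conclude:

- (a) $Y$ is exactly the set on which $f$ and $g$ agree.
- (b) Neither class of $\Delta$ shatters a proper superset of $Y$.

(2) Let $k\ge m+6$ and $|U|=10k$. We claim that some critical $Y\subseteq U$ has a type one of whose classes shatters a $(k+1)$-subset of $U$.

Suppose not. By (a), a critical $Y\subseteq U$ is determined by $f\upharpoonright U$ and $g\upharpoonright U$. So there are at most $2\cdot28^{2k}$ such sets. On the other hand, $U$ has $2^{10k-1}$ odd subsets, of which at most $28^k$ have size less than $m$. Hence
$$1024^k/2\le2\cdot784^k+28^k.$$
This is false for $k\ge6$, since $(1024/784)^6>4.9$.

(3) Now fix $k:=m+6$. We show that no class shatters a set $U$ of size $10k$.

Suppose one does. As $|U|$ is even, all critical subsets of $U$ are proper. By (b), their type is the diagonal $\Delta$ to which this class does not belong. Every $(k+1)$-subset of $U$ properly contains a critical set. By (b) again, it is shattered by neither class of $\Delta$. This contradicts (2).

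(4) If $n\ge100k$, then (2), with $10k$ in place of $k$, gives a class which shatters a set of size $10k+1$. This contradicts (3). $\Box$

## 5 No finite set of values suffices

### 5.1 Discussion

Let now $q\ge3$ and $\beta:=\omega^{q-2}$. By Ramsey's theorem, we can pass to variables on which the occurrence of a short fragment depends only on the word it reads. The parity pattern then forces minimal missing words of all odd lengths in a long interval. Higman's lemma forbids this if the interval is too long.

The general bounds for Higman's lemma over $q$ letters are at level $\omega^{q-1}$ [SS11], which is too high to match Section 3. We lower the level by using that a fragment which occurs at all extends to all the other variables. We decompose sets of words as in [CT98, SS11], but show that the parts over a single letter contribute only finite coefficients to the ordinal rank.

### 5.2 From functions to words

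**Definition 5.1.** For $j\ge0$ and letters $u_1,\dots,u_j,c_0,\dots,c_j\in K$, put
$$T(\nu):=c_0^\nu\,u_1\,c_1^\nu\cdots u_j\,c_j^\nu.$$
The set $T$ of all subwords of the words $T(\nu)$, $\nu\ge0$, is called a *thread*.

An *obstruction* of $L\subseteq K^*$ is a word outside $L$ all of whose proper subwords are in $L$.

Let $\mathrm{Ram}(t)$ be the least $n$ such that every coloring of the $t$-subsets of $\{1,\dots,n\}$ with $2^{t^{t+2}}$ colors has a homogeneous set of size $2t+(t+1)t^2$. This function has a primitive recursive bound [ER52]. By (H4), we can fix $d$, independently of $q$, such that
$$F_d(k)\ge\mathrm{Ram}(k+1)\quad\text{and}\quad F_d(k)\ge(10k^3+1)!+k+1\qquad(k\ge1).\tag{$*$}$$

**Fact 5.2.** Let $t\ge q$ and $n\ge\mathrm{Ram}(t)$, and let $\Sigma$ realize the parity pattern from level $m$ on. Then there are $q^2$ unions of threads such that, for every odd $j$ with $m<j\le t$, one of them has an obstruction of length $j$.

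**Proof.** (1) Color each $t$-subset $Y$ of $V$ by recording, for every class, the words read on $Y$ by its elements. This takes at most $2^{q^{t+2}}$ colors. Choose a homogeneous set of size $2t+(t+1)t^2$, and let $U$ be this set without its last $t$ elements.

Any $j$-subset of $U$ with $j\le t$ is an initial segment of a $t$-subset of the homogeneous set. So the set $W^j_{\xi\zeta}$ of words read on it by $\Sigma_{\xi\zeta}$ does not depend on the subset.

(2) Let $u_1\dots u_j\in W^j_{\xi\zeta}$. Choose $j$ elements of $U$ which leave at least $t^2$ elements of $U$ in each of the $j+1$ gaps, including both ends. Some $f\in\Sigma_{\xi\zeta}$ reads $u_1\dots u_j$ on the chosen elements. As $q\le t$, it takes some value $c_i$ at least $t$ times in the $i$-th gap.

This defines a thread $T$ which contains $u_1\dots u_j$, and $T(t)$ is a subword of $f\upharpoonright U$. Every word of $T$ of length $i\le t$ is a subword of $T(t)$, so it belongs to $W^i_{\xi\zeta}$.

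Let $L_{\xi\zeta}$ be the union of the threads so obtained. For $j\le t$, its words of length $j$ are exactly those of $W^j_{\xi\zeta}$.

(3) Let $Y\subseteq U$ have odd size $j$, with $m<j\le t$. Independence fails for $Y$. So there are a fragment $\pi$ on $Y$ and pairs $(\xi,\zeta'),(\xi',\zeta)\in R(\pi)$ with $(\xi,\zeta)\notin R(\pi)$.

If $\pi'$ results from $\pi$ by dropping one variable, then $R(\pi')$ is a rectangle containing $R(\pi)$. Hence $(\xi,\zeta)\in R(\pi')$. The word read by $\pi$ is therefore an obstruction of $L_{\xi\zeta}$. $\Box$

### 5.3 Products

We describe subword-closed sets by the products of [ACBJ04].

**Definition 5.3.** An *atom* is a set $c^?:=\{\varepsilon,c\}$ with $c\in K$, or a set $D^*$ with $\emptyset\ne D\subseteq K$. Here $\varepsilon$ is the empty word. A *product* is a sequence $Q=G_1\dots G_l$ of atoms, and $|Q|:=l$. We also write $Q$ for the concatenation of these sets, which is closed under subwords.

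Let $n_0$ count the atoms $c^?$ of $Q$, and let $n_i$ count its atoms $D^*$ with $|D|=i$. Put
$$\rho(Q):=\omega^{q-2}n_q+\dots+\omega n_3+n_2,\qquad\mu(Q):=2n_1+n_0,$$
and define the *rank*
$$o(Q):=\omega^{\rho(Q)}\cdot(\mu(Q)+1)!.$$

In particular, $o(K^*)=\omega^\beta$. We write $\oplus$ for the natural sum of ordinals.

**Fact 5.4.** Every word outside $Q$ has a subword outside $Q$ of length at most $|Q|+1$.

**Proof.** Membership in $Q$ is decided greedily, from left to right, starting in state $1$. On reading $c$ in state $i$, find the least $j\ge i$ with $c\in G_j$, and reject if there is none. Go to state $j$ if $G_j$ is starred, and to state $j+1$ otherwise.

In a rejected word, keep the letters which change the state and the letter which causes rejection. There are at most $|Q|+1$ of them, and they form a rejected word. $\Box$

**Fact 5.5.** Let $Q=G_1\dots G_l$, and let $w\in Q$ be non-empty. There are products $Q_1,\dots,Q_l$ such that:

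1. every thread $T\subseteq Q$ with $w\notin T$ is contained in some $Q_i$;
2. $|Q_i|\le|Q|+2q|w|$ for all $i$;
3. $o(Q_1)\oplus\dots\oplus o(Q_l)<o(Q)$.

**Proof.** If $G_i=c^?$, let $v_i:=c$. If $G_i=D^*$, let $v_i$ consist of $|w|$ repetitions of an enumeration of $D$. As $w\in Q$, we have $w\sqsubseteq v_1\dots v_l$.

We obtain $Q_i$ from $Q$ by changing only $G_i$:

- (a) If $G_i=c^?$, delete it.
- (b) If $G_i=\{c\}^*$, replace it by $c^?$.
- (c) If $G_i=D^*$ with $|D|\ge2$, and $v_i=e_1\dots e_s$, replace it by
$$(D\setminus\{e_1\})^*\,e_1^?\,(D\setminus\{e_2\})^*\cdots e_{s-1}^?\,(D\setminus\{e_s\})^*.$$

Matching $v_i$ greedily shows that the product in (c) contains every word over $D$ which does not have $v_i$ as a subword. Statement (2) follows from $s\le q|w|$.

For (1), let $\nu\ge|w|$ and write $T(\nu)=y_1\dots y_l$ with $y_i\in G_i$. As $w\not\sqsubseteq T(\nu)$, there is an $i$ with $v_i\not\sqsubseteq y_i$. In cases (a) and (c), this gives $T(\nu)\in Q_i$.

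In case (b), $|y_i|<|w|\le\nu$. So the factor $y_i$ covers at most one of the displayed positions $u_1,\dots,u_j$ of $T(\nu)$. Keep that position, if there is one, and delete the rest of $y_i$. The result is in $Q_i$ and has $T(\nu-|w|)$ as a subword.

In all cases, $T(\nu-|w|)\in Q_i$. One index $i$ serves for infinitely many $\nu$, and then $T\subseteq Q_i$.

For (3), note that $\rho(Q_i)<\rho(Q)$ in case (c). In cases (a) and (b), $\rho$ is unchanged and $\mu$ drops by one. These two cases concern at most $\mu(Q)$ indices. So the coefficient of $\omega^{\rho(Q)}$ in the natural sum is at most $\mu(Q)\cdot\mu(Q)!<(\mu(Q)+1)!$, and no larger exponent occurs. $\Box$

### 5.4 The descent

**Proposition 5.6.** Let $L_1,\dots,L_{q^2}$ be unions of threads. Suppose that, for every odd $j$ with $m<j\le t$, one of them has an obstruction of length $j$. Then
$$t\le F_\beta^{q^2+1}(m+2q^2+d).$$

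**Proof.** A *cover* is a finite list of products, each labelled by an index $s\le q^2$, such that every thread contained in $L_s$ is contained in a product labelled $s$. In particular, $L_s$ is contained in the union of these products.

The *size* of a cover is $\sum(|Q|+1)$, and its *rank* is $\bigoplus o(Q)$, both taken over the list. If the size is at most $S$, and $S\ge q$, then the rank has norm at most $(2S+1)!$. Indeed, its coefficients are at most $S\cdot(2S)!$, and its exponents have norm at most $S$.

(1) Consider a cover of rank $\alpha$ and size at most $k$, where $k\ge\max(m,q,d)$ and $t\ge k+2$. We construct a cover of rank $\alpha'<\alpha$ and size at most $F_d(k)$, such that
$$\|\omega^d\cdot(\alpha'+1)\|\le F_d(k).$$

Some $L_s$ has an obstruction $w$ of length $k+1$ or $k+2$. Suppose $w$ lies in no product labelled $s$. Apply Fact 5.4 to each of these products, and take the union of the positions selected in $w$. This gives a subword of length at most $k$ outside all of them, and hence outside $L_s$. But all proper subwords of $w$ are in $L_s$, a contradiction.

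So $w$ lies in a product $Q$ labelled $s$. Replace $Q$ by the products of Fact 5.5, with the same label. No thread contained in $L_s$ contains $w$, so the result is a cover. Its rank $\alpha'$ is smaller than $\alpha$, and its size is at most
$$k+k\big(k+2q(k+2)+1\big)\le5k^3.$$
Consequently
$$\|\omega^d\cdot(\alpha'+1)\|\le\|\alpha'\|+d+1\le(10k^3+1)!+k+1.$$
Both required bounds now follow from $(*)$.

(2) Start with one product $K^*$ for each label. This cover has size $2q^2$ and rank $\alpha_0=\omega^\beta\cdot q^2$. Put $k_0:=m+2q^2+d$ and $k_{i+1}:=F_d(k_i)$.

As long as $t\ge k_i+2$, step (1) gives a next cover, of rank $\alpha_{i+1}<\alpha_i$ and size at most $k_{i+1}$. By (H1) and (H2),
$$H^{\omega^d\cdot(\alpha_{i+1}+1)}(k_{i+1})\le H^{\omega^d\cdot\alpha_i}(k_{i+1})=H^{\omega^d\cdot(\alpha_i+1)}(k_i).$$
The ranks cannot descend forever, so we reach an $i$ with $t\le k_i+1$. Then
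$$t\le H^{\omega^d\cdot(\alpha_i+1)}(k_i)\le H^{\omega^d\cdot(\alpha_0+1)}(k_0)=F_\beta^{q^2}(F_d(k_0)).$$
The equality uses $d+\beta=\beta$, which holds as $q\ge3$. Finally, $F_d(k_0)\le F_\beta(k_0)$ by (H1). $\Box$

### 5.5 Proof of Theorem 1.1

(1) The upper bound is Proposition 4.1. For $n=m$, only the center $V$ is prescribed. Independence holds there for $\Sigma=K^I$ and fails for $\Sigma=\{\sigma:\sigma(x)=\sigma(z)\}$. So $N_2(m)\ge m$.

(2) The lower bound follows from Corollary 3.4 and Fact 3.5, with $p=q-1$.

For the upper bound, let $t_0:=F_\beta^{q^2+1}(m+2q^2+d)$. If the parity pattern were realized from level $m$ on with $n\ge\mathrm{Ram}(t_0+1)$, then Fact 5.2 would contradict Proposition 5.6. Hence, by $(*)$ and (H1),
$$E_q(m)<\mathrm{Ram}(t_0+1)\le F_d(t_0)\le F_\beta(t_0).$$

(3) The lower bound is Corollary 3.7. For large $q$, we have $2q^2+d\le F_2(q-2)\le F_{\beta+1}(q-2)$. So (2) gives
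$$N_q(0)<F_{\beta+1}(2q^2+d)\le F_{\beta+1}^2(q-2)\le F_{\beta+2}(q-2)\le F_{\omega^\omega}(q-2).$$
The last step is (H1), as $\|\omega^{\beta+2}\|=q-2$ for $q\ge4$. $\Box$

## 6 Comments

1. For each finite $q$, the theorem gives a disjunctive law for $q$-valued function sets with $n>E_q(0)$: if $\langle x\mid Y\mid z\rangle$ holds for all $Y\subseteq V$ of even size, it holds for some $Y$ of odd size. For every $n$, this law fails for unrestricted value sets (Remark 3.2), and for two-valued probabilistic independence (Fact 2.1).

2. Some growth of the value set under composition of layers is unavoidable. The parity pattern is obtained from two-valued layers, yet no fixed finite $K$ realizes it for all $n$.

3. We have determined orders of growth, not exact values. In particular, we do not know $N_3(0)$, or the best constant in Proposition 4.1.
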